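# WHEN THE COST OF CONFIRMATION SURVIVES LARGE BUDGETS IN GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observation-deletion rewards credit a measurement for improving later predictions. The credit for a fixed measurement can converge to its information gain, which suggests that wasteful confirmation is a small-budget effect. We show that it need not be. We study adaptive reward maximizers as the budget $T$ grows, in Gaussian fields with continuous covariance on compact domains, Gaussian noise and exact predictors. On a torus with constant noise and a radially nonincreasing spectrum, the lost fraction of information vanishes if and only if doubling the budget multiplies the attainable information by $1+o(1)$. Every periodic Matérn field has a permanent loss in both information and reconstruction. For the Ornstein–Uhlenbeck field on an interval, we determine the optimum. Queries condense into an evenly spaced lattice of order $\sqrt T$ clusters, acquire 87.7% of the attainable information and leave at least 18.8% excess error. In every field of our class, maximizers asymptotically keep at least half of the information. Periodic Matérn fields approach 53.2% as the ratio of dimension to smoothness grows. The results cover interventional and self-fitted masked predictors.

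## 1 INTRODUCTION

Suppose an agent has $T$ noisy measurements to spend on a rough function over the unit interval. Under an Ornstein–Uhlenbeck prior, spreading them over $T$ evenly spaced sites is asymptotically the most informative choice. An agent maximizing observation-deletion reward acts differently. In the normalization of Section 4, it selects about $0.49\sqrt T$ sites and measures at or very near each one about $2.05\sqrt T$ times. It gives up about an eighth of the attainable information, however large $T$ becomes.

Elmoznino et al. (2026) introduced this reward for in-context curiosity. In Bayesian experimental design with a consistent posterior, they showed that a fixed observation's expected credit tends to its information gain. Anonymous (2027) studied the maximizing policies. With enough independent noiseless bits and an even budget, these policies query each chosen bit twice and acquire half of the attainable information. That paper also found losses in Gaussian fields at budgets of 8 to 26 measurements. Together these results leave open whether a longer episode repairs the incentive in a fixed, noisy, correlated environment.

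We answer this question for stationary Gaussian fields on a torus with constant noise and a radially nonincreasing spectrum. The loss disappears exactly when attainable information is a slowly varying function of the budget. Squared-exponential spectra meet this condition. No Matérn spectrum does, whatever its smoothness or dimension.

We then identify what is collected in the Ornstein–Uhlenbeck field. The objective is not concave, and the policy may use feedback arbitrarily. Every asymptotic maximizer nevertheless produces the same local lattice.

Finally, we bound the loss for arbitrary continuous covariances on compact domains. The fraction one half, exact for noiseless bits, is an asymptotic lower bound for all these fields. It cannot be raised above 0.533.

## 2 Reward and information at large budgets

A **field** consists of a compact metric query space, a centered Gaussian process $f$ with continuous nonzero covariance $K$, and a continuous noise level $\sigma>0$. Query $A_t$ returns $Y_t=f(A_t)+\sigma(A_t)\xi_t$, with independent standard normal $\xi_t$. A policy may use the history $h_{t-1}$ and private randomness. Write

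$$U(\pi)=I_\pi(f;h_T),\qquad \gamma_T=\sup_\pi U(\pi).$$

The field stays fixed as $T\to\infty$. Logarithms are natural.

Let $S_{jk}$ be the record $(h_{k-1},A_k)$ with $Y_j$ deleted. With exact full predictor $F$ and masked predictor $m$, the score is

$$G=\sum_{j<k\le T}\log\frac{F(Y_k\mid h_{k-1},A_k)}{m(Y_k\mid S_{jk})}.\tag{1}$$

The **interventional** masked predictor conditions on the remaining outcomes as if their locations had been fixed in advance. Its expected score is $R(\pi)$. The **self-fitted** predictor is the conditional law under $\pi$ itself, with expected score $V(\pi)$. Proper scoring gives $V\le R$, with equality for predetermined queries (Anonymous, 2027, Eq. 10).

Policies $\pi_T$ form an **optimizing sequence** if $R(\pi_T)\ge(1-o(1))\sup R$, or if $V(\pi_T)\ge(1-o(1))\sup V$. This includes exact maximizers of either reward.

Choose Hilbert-space features with $\langle v_a,v_b\rangle=K(a,b)/(\sigma(a)\sigma(b))$. A **design** of mass $T$ is a finitely supported measure $\mu$ of total weight $T$. Put $\Lambda=\int v_av_a^\top d\mu(a)$ and $M=I+\Lambda$, and define

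$$L=\log\det M,\qquad D=\operatorname{tr}(\Lambda M^{-1}),\qquad \Phi=L-D=\operatorname{tr}\phi(\Lambda),\tag{2}$$

where $\phi(x)=\log(1+x)-x/(1+x)$. Let $L_T^*$ and $\Phi_T^*$ be the suprema over designs of mass $T$. An episode produces a random design $\Lambda_T$, and $U(\pi)=\frac12\mathbb E L(\Lambda_T)$.

**Proposition 1 (reduction to designs).** In every field, uniformly over adaptive policies,

$$2R(\pi)=\mathbb E\Phi(\Lambda_T)+o(\gamma_T).\tag{3}$$

Moreover $L_T^*\sim2\gamma_T\to\infty$, and every optimizing sequence satisfies $\mathbb E[\Phi_T^*-\Phi(\Lambda_T)]=o(\gamma_T)$.

Thus a policy gains nothing at leading order by reacting to lucky or unlucky noise. Appendix A gives the proof.

The function $\phi$ is quadratic near zero, whereas $\log(1+x)$ is linear. A weakly measured direction therefore supplies information but almost no credit.

## 3 When a larger budget removes the cost

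A **periodic field** has query space $(\mathbb R/\mathbb Z)^d$, unit noise and covariance

$$K(a,b)=\sum_{k\in\mathbb Z^d}\lambda_ke^{2\pi ik\cdot(a-b)},$$

where $\lambda_k\ge0$ is summable and is a nonincreasing function of $|k|$. Other constant noise levels are absorbed into $\lambda$. The periodic Matérn field of smoothness $\nu>0$ has $\lambda_k\propto(\kappa^2+|k|^2)^{-\nu-d/2}$, with $\kappa>0$.

Write $\mathrm{MSE}(\pi)$ for the expected integrated squared error of the posterior mean, and $\mathrm{MSE}_T^*$ for its infimum over policies.

**Theorem 1 (persistence of the cost).** Let $\pi_T$ be any optimizing sequence.

(a) In a periodic field,

$$\frac{U(\pi_T)}{\gamma_T}\to1\quad\Longleftrightarrow\quad\frac{\gamma_{2T}}{\gamma_T}\to1.\tag{4}$$

The implication from right to left holds in every field.

(b) If a periodic field has $\liminf\gamma_{2T}/\gamma_T>1$, then $\limsup U(\pi_T)/\gamma_T<1$.

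(c) In every periodic Matérn field,

$$\limsup\frac{U(\pi_T)}{\gamma_T}<1,\qquad\liminf\frac{\mathrm{MSE}(\pi_T)}{\mathrm{MSE}_T^*}>1.$$

The mechanism is aliasing. Under uniform sampling, frequencies just beyond the resolution of the data behave like noise and earn little credit. A coarser grid with repeated measurements merges them with lower frequencies. Their sum becomes reproducible and earns credit, although the agent can no longer separate its components.

This credit has a price. Uniform sampling maximizes $\Phi+L$, so at leading order each nat of reward gained over it costs at least one nat of information. Appendix B proves both steps.

Fields with finitely many query sites have $\gamma_T\sim c\log T$, so their loss eventually vanishes. This includes the Gaussian experiments of Anonymous (2027). The loss is permanent in Matérn fields because a larger budget keeps bringing new frequencies within reach.

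## 4 What maximizers collect in a Markov field

Take $K(a,b)=e^{-\kappa|a-b|}/(2\kappa)$ on $[0,1]$, with $\kappa>0$ and unit noise. Let $u\approx0.9004$ be the unique positive solution of

$$u=\tanh u+\tfrac12\tanh^3u,$$

and put $g=2\sinh u\approx2.054$.

**Theorem 2 (a lattice of repeated measurements).** In this field $\gamma_T\sim\sqrt T/2$, and every optimizing sequence satisfies

$$\frac{U(\pi_T)}{\gamma_T}\to\frac u{\sinh u}\approx0.877,\qquad
\liminf\frac{\mathrm{MSE}(\pi_T)}{\mathrm{MSE}_T^*}\ge\cosh u\left(1-\tfrac13\tanh^2u\right)\approx1.188.\tag{5}$$

With probability tending to one:

- All but $o(T)$ queries lie in $(1+o(1))\sqrt T/g$ clusters.
- Each cluster has diameter $o(T^{-1/2})$ and contains $(g+o(1))\sqrt T$ queries.
- All but $o(\sqrt T)$ distances between neighboring clusters equal $(g+o(1))/\sqrt T$.

At each location, consider the log ratio of the precisions supplied by data on the right and on the left. It rises across gaps and falls across measurements. In a suitable time parameter it is a 1-Lipschitz path, and the reward deficit is an integral along that path. Every excursion from zero has nonnegative deficit. Equality requires a tent of height $u$, which describes half a gap and half a cluster. Appendix C proves this inequality and its stability.

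## 5 How large the cost can be

### 5.1 Half of the information is retained

Let $x_0\approx2.163$ be the unique maximizer of $\phi(x)/x$, and put $\beta=\log(1+x_0)/x_0\approx0.5324$.

**Theorem 3 (information floor).** Let $\pi_T$ be an optimizing sequence in any field.

(a) $\liminf U(\pi_T)/\gamma_T\ge1/2$.

(b) Suppose $\gamma_{\lfloor BT\rfloor}/\gamma_T\to B^\alpha$ for every $B>0$. Then all limit points of $U(\pi_T)/\gamma_T$ lie within $\omega(\alpha)$ of $\beta$, where $\omega$ depends only on $\alpha$ and tends to zero as $\alpha\to1$.

Neither part needs stationarity or constant noise. Periodic Matérn fields have $\alpha=d/(2\nu+d)$, so their large-budget fraction approaches $\beta$ as $d/\nu\to\infty$. The worst asymptotic fraction over all fields therefore lies between $1/2$ and $\beta$.

For part (a), we show that a design with less than half of the information leaves a location where a batch of repeats earns more than the marginal value of the budget. Appendix D turns this into a reward improvement.

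### 5.2 A hypothetical repeat avoids the cost

The description-length reward of Elmoznino et al. (2026) asks the predictor about a repeat without paying for one. It sums, over $t$, the terms

$$\log F(Y_t\mid h_t,A_{t+1}=A_t)-\log F(Y_t\mid h_{t-1},A_t).$$

**Proposition 2 (description length).** In every field, this reward has expectation $2U(\pi)+o(\gamma_T)$, uniformly over policies. Its maximizers therefore satisfy $U/\gamma_T\to1$.

Appendix A.4 gives the short calculation. The permanent loss comes from the way credit is assigned, since the same predictor supports an asymptotically optimal reward.

## 6 Related work and conclusion

**Predictive rewards.** The score (1) extends NDIGO (Azar et al., 2019) and is due to Elmoznino et al. (2026). The closest work is Anonymous (2027), from which we take the question, the two masked predictors and the pathwise Gaussian score. For fixed designs the expected score is dual total correlation (Han, 1978; Austin, 2020). Viteri et al. (2026) construct environments in which other intrinsic objectives have dominated maximizers. Our results concern the large-budget optimum under standard priors.

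**Experimental design.** The benchmark $\gamma_T$ follows Srinivas et al. (2010). Weighted designs, log-determinant duality and point additions are classical (Kiefer and Wolfowitz, 1960; Wynn, 1970). Madan et al. (2019) combine local optimality with dual certificates, as we do for a different objective. Our Jensen bounds follow Opper and Vivarelli (1999) and Seeger et al. (2008). The martingale potential in Appendix A adapts a device from stochastic regression (Lai and Wei, 1982).

**Filtering and lattices.** The difference $L-D$ is a design counterpart of the gap between filtering and smoothing error (Guo et al., 2005). Appendix C starts from the two-filter smoother (Fraser and Potter, 1969). Its conclusion is a crystallization result of the kind surveyed by Blanc and Lewin (2015), for an objective that is not a pair interaction.

Asymptotically correct credit for each observation does not guarantee asymptotically optimal acquisition. Our results assume exact predictors and Gaussian noise. The converse in (4) is proved for periodic fields, and the lattice for the Ornstein–Uhlenbeck field. The optimal geometry in higher dimensions and the exact worst-case fraction remain open.

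## A FROM ADAPTIVE POLICIES TO DESIGNS

Adding weight $m$ at feature $v$, with $x=m\,v^\top M^{-1}v$, gives by the rank-one update formulas

$$\Delta L=\log(1+x),\qquad\Delta D=\frac{m\,v^\top M^{-2}v}{1+x}\le\frac x{1+x},\qquad\Delta\Phi\ge\phi(x)\ge0.\tag{A.1}$$

### A.1 Most increments are small

Write $v_t=v_{A_t}$, $M_t=I+\sum_{j\le t}v_jv_j^\top$ and $s_t=v_t^\top M_{t-1}^{-1}v_t$. Then

$$\sum_t\log(1+s_t)=L(\Lambda_T)\le2\gamma_T.$$

The features are bounded, so $\sum_t s_t=O(\gamma_T)$. Repeating one nonzero feature shows that $\gamma_T\to\infty$.

Let $\varepsilon_T$ be the supremum of $\sum_ts_t^2$ over query sequences. Partition the compact feature set into finitely many cells of diameter at most $\delta$. Suppose the cell of $v_t$ contains $n\ge\delta^{-2}$ earlier features, with mean $\bar v$. Then $M_{t-1}\succeq I+n\bar v\bar v^\top$, so

$$\sqrt{s_t}\le\|v_t-\bar v\|+n^{-1/2}\le2\delta.$$

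The number of other times is bounded independently of $T$. Hence $\varepsilon_T\le C_\delta+O(\delta^2\gamma_T)$, which gives $\varepsilon_T=o(\gamma_T)$.

### A.2 The adaptive score

Put $y_t=Y_t/\sigma(A_t)$ and $P=(I+[\langle v_i,v_j\rangle]_{ij})^{-1}$. On every path the interventional score satisfies (Anonymous, 2027, Eq. I.3)

$$2G=L+\sum_j\log P_{jj}+y^\top Py-\sum_j\frac{(Py)_j^2}{P_{jj}}.$$

Here $P_{jj}=1-\ell_j$, where $\ell_j=v_j^\top M_T^{-1}v_j\le s_j/(1+s_j)$ and $\sum_j\ell_j=D$.

The term $y^\top Py$ is the sum of squared standardized innovations, so its mean is $T$ under any policy. Policy probabilities cancel from the full posterior, which gives $\mathbb E[\xi_j^2\mid h_T]=(Py)_j^2+\ell_j$. With $\eta_j=\xi_j^2-1$, it follows that

$$2R=\mathbb E\Big[L+\sum_j\log(1-\ell_j)-\sum_j\frac{\eta_j}{1-\ell_j}\Big].$$

Expand $(1-\ell_j)^{-1}=1+\ell_j+\ell_j^2/(1-\ell_j)$. Both the last term and $|\log(1-\ell_j)+\ell_j|$ are at most $s_j^2$. The variable $\eta_j$ is independent of $s_j$ and has mean zero and variance 2. Setting $W_t=\sum_{j\le t}\eta_jv_jv_j^\top$, we obtain

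$$|2R-\mathbb E\Phi|\le3\varepsilon_T+|\mathbb E\operatorname{tr}(M_T^{-1}W_T)|.\tag{A.2}$$

Let $z_t=M_{t-1}^{-1}v_t/\sqrt{1+s_t}$, so that $M_t^{-1}=M_{t-1}^{-1}-z_tz_t^\top$. Since $M_t$ is determined before $\xi_t$ is drawn, telescoping gives

$$\mathbb E\operatorname{tr}(M_T^{-1}W_T)=-\sum_t\mathbb E\,z_t^\top W_{t-1}z_t.$$

Put $\zeta_t=z_t^\top W_{t-1}M_{t-1}^{-1}W_{t-1}z_t$. Cauchy–Schwarz yields

$$(z_t^\top W_{t-1}z_t)^2\le(z_t^\top M_{t-1}z_t)\,\zeta_t=\frac{s_t}{1+s_t}\zeta_t.\tag{A.3}$$

Consider the potential $Z_t=\operatorname{tr}[(M_t^{-1}W_t)^2]\ge0$. Conditional on everything preceding $\xi_t$, its mean is

$$Z_{t-1}-2\zeta_t+(z_t^\top W_{t-1}z_t)^2+2\Big(\frac{s_t}{1+s_t}\Big)^2\le Z_{t-1}-\zeta_t+2s_t^2.$$

Thus $\mathbb E\sum_t\zeta_t\le2\varepsilon_T$. Also $\sum_ts_t/(1+s_t)\le2\gamma_T$. By (A.3) and Cauchy–Schwarz, the last term of (A.2) is at most $2\sqrt{\gamma_T\varepsilon_T}$. This proves (3).

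### A.3 Rounding weighted designs

Given a design $\mu$ of mass $T$, draw $T$ queries independently from $\mu/T$. Operator convexity of the inverse gives

$$\mathbb Es_t\ge\frac1T\operatorname{tr}\Big[\Lambda\Big(I+\frac{t-1}T\Lambda\Big)^{-1}\Big].$$

The sum of the right side is at least $\int_0^1\operatorname{tr}[\Lambda(I+x\Lambda)^{-1}]dx=L(\Lambda)$. Since $\log(1+s)\ge s-s^2/2$, we have $\mathbb EL(\Lambda_T)\ge L(\Lambda)-\varepsilon_T/2$. Concavity of $D$ gives $\mathbb ED(\Lambda_T)\le D(\Lambda)$.

Predetermined query sequences therefore attain each of $L_T^*$ and $\Phi_T^*$ up to $o(\gamma_T)$. For these sequences $V=R$. By (3) and $V\le R$, both optimal rewards equal $\frac12\Phi_T^*+o(\gamma_T)$. Every optimizing sequence thus has $2R(\pi_T)\ge\Phi_T^*-o(\gamma_T)$, and (3) completes Proposition 1. ∎

### A.4 Description length

Center $y_t$ at its predictive mean, so that its law is $\mathcal N(0,1+s)$ with $s=s_t$. After observing $y$, the predictive law of a repeat is $\mathcal N\big(\frac{sy}{1+s},\frac{1+2s}{1+s}\big)$. The expected log ratio of these densities at $y$ is

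$$\frac12\log\Big(1+\frac{s^2}{1+2s}\Big)+\frac s{1+2s}.$$

This differs from $\log(1+s)$ by at most $3s^2$. Summing and using $\varepsilon_T=o(\gamma_T)$ proves Proposition 2. ∎

## B PERSISTENCE IN PERIODIC FIELDS

### B.1 Slow growth removes the cost

For every positive trace-class $\Lambda$,

$$D(\Lambda)\log2\le L(2\Lambda)-L(\Lambda)\le D(\Lambda),\tag{B.1}$$

because each eigenvalue $x$ contributes $\log(1+\frac x{1+x})$ to the middle term.

Suppose $\gamma_{2T}/\gamma_T\to1$. By (B.1), a design with $L\ge L_T^*-1$ has $D=o(\gamma_T)$. Hence $\Phi_T^*\sim L_T^*$. Since $L\ge\Phi$, Proposition 1 gives $U(\pi_T)/\gamma_T\to1$ in every field.

### B.2 The uniform benchmark

In a periodic field, use the complex features $v_a=(\sqrt{\lambda_k}e^{2\pi ik\cdot a})_k$. Every design of mass $T$ has diagonal entries $x_k=T\lambda_k$. Let $L_0,D_0,\Phi_0$ be the values of (2) at $\Lambda_0=\operatorname{diag}(x_k)$.

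For concave $\psi\ge0$ with $\psi(0)=0$, Jensen's inequality on each diagonal entry gives $\operatorname{tr}\psi(\Lambda)\le\sum_k\psi(x_k)$. The function $\phi(x)+\log(1+x)$ has second derivative $-2x/(1+x)^3$. Therefore

$$L\le L_0,\qquad\Phi+L\le\Phi_0+L_0.\tag{B.2}$$

Now give equal weights to the grid of spacing $1/n$. Its operator has one rank-one block for each residue class modulo $n$. Represent the classes by $r\in(-n/2,n/2]^d$. The block eigenvalue is $x_r+y_r$, where

$$y_r=\sum_{k\equiv r,\;k\ne r}x_k.$$

We call these $k$ the aliases of $r$. Each has $|k|\ge n/2$ and $x_k\le x_r$. Letting $n\to\infty$ shows that $L_T^*=L_0(T)$.

### B.3 A grid earns more credit

Fix $c>0$, and take a large reference budget $T'$ with $L_0(2T')\ge(1+c)L_0(T')$. In this subsection $x_k,y_r,L_0,D_0$ refer to $T'$ unless an argument is shown. Constants depend only on $c$ and $d$.

By (B.1), $cL_0\le D_0\le L_0$. Choose $n=\lfloor(D_0/2)^{1/d}\rfloor$, so that $n^d\asymp L_0$.

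**The aliases are substantial.** The representatives contribute at most $n^d\le D_0/2$ to $D_0$. Hence $\sum_ry_r\ge n^d$, and Cauchy–Schwarz gives

$$\sum_ry_r^2\ge n^d.\tag{B.3}$$

**The aliases are bounded.** For $\varrho\ge n/2$, a class has at most $(4\varrho/n)^d$ points of norm at most $\varrho$. The annulus $n/4\le|k|\le\varrho$ contains at least $c_d\varrho^d$ integer points. Applying these counts to the level sets of the radially nonincreasing sequence $x_k$ gives

$$y_r\le Cn^{-d}\sum_{|k|\ge n/4}x_k.$$

For $|k|\ge n/4$, monotonicity also gives $n^d\log(1+x_k)\le CL_0$. These $x_k$ are thus bounded by a constant, so their sum is $O(L_0)$. It follows that $y_r\le\bar y$ for a constant $\bar y$.

**Merging them increases the reward.** Choose a constant $\bar x$ so large that

$$\frac{3\bar y^2L_0}{\log(1+\bar x)}\le\frac{n^d}2,$$

and put $t_0=1/(10(1+\bar x+\bar y))$. Use this grid at a budget $T=tT'$ with $t\in[t_0/2,t_0]$. Class $r$ contributes

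$$\Delta_r=\phi(tx_r+ty_r)-\sum_{k\equiv r}\phi(tx_k)$$

to the gain over $\Phi_0(T)$.

We have $\phi''(x)=(1-x)/(1+x)^3\ge1/2$ on $[0,0.1]$. Thus $\phi(a+b)-\phi(a)-\phi(b)\ge ab/2$ when $a,b\ge0$ and $a+b\le0.1$. If $x_r\le\bar x$, iteration gives

$$\Delta_r\ge\frac{t^2}2\sum_{\{k,l\}}x_kx_l\ge\frac{t^2y_r^2}4,$$

where the sum runs over distinct pairs in the class. The last step uses $\sum_{\text{aliases}}x_k^2\le x_ry_r$.

At most $L_0/\log(1+\bar x)$ classes have $x_r>\bar x$. For these, monotonicity of $\phi$ and $\phi(x)\le x^2/2$ give $\Delta_r\ge-t^2y_r^2/2$. By (B.3), the total gain is at least $t^2n^d/8$. Therefore, for a constant $\delta>0$,

$$\Phi_T^*\ge\Phi_0(T)+\delta L_0(T).$$

Proposition 1 and (B.2) now give $U(\pi_T)/\gamma_T\le1-\delta+o(1)$ at these budgets.

If $\gamma_{2T}/\gamma_T\not\to1$, then for some $c$ there are arbitrarily large reference budgets, each yielding an integer $T$ in the stated range. This completes Theorem 1(a). Under the hypothesis of (b), every large $T'$ qualifies for a common $c$, so every large $T$ is covered.

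### B.4 Reconstruction in Matérn fields

Put $\alpha=d/(2\nu+d)$, so that $\lambda_k\sim c|k|^{-d/\alpha}$. Integral comparison gives

$$L_0(T)\sim c'T^\alpha,\qquad D_0(T)\sim\alpha c'T^\alpha,\qquad\sum_{x_k<\eta}x_k\le C\eta^{1-\alpha}T^\alpha.$$

In particular, part (b) applies.

For any design of mass $T$, the integrated posterior variance is $J/T$, where $J=\sum_kx_k(M^{-1})_{kk}$. Define $\delta_k=(1+x_k)(M^{-1})_{kk}-1$. Since $1/M_{kk}\le(M^{-1})_{kk}\le1$, we have $0\le\delta_k\le x_k$. Concavity of the log-determinant gives

$$L_0-L\le\operatorname{tr}[M^{-1}(\Lambda_0-\Lambda)]=\sum_k\delta_k.$$

Hence

$$J-D_0=\sum_k\frac{x_k}{1+x_k}\delta_k\ge\frac\eta{1+\eta}\big(L_0-L-C\eta^{1-\alpha}T^\alpha\big).$$

Take $\eta$ small and fixed. By part (b), an optimizing sequence has $\mathbb EJ\ge(1+\delta')D_0$ for some $\delta'>0$ and all large $T$.

For comparison, measure once at each point of the grid with $n=\lfloor T^{1/d}\rfloor$. Its mass is $(1-o(1))T$. At that mass, $(M^{-1})_{kk}=1-x_k/(1+x_r+y_r)$ for $k\equiv r$, so $J\le D_0+2\sum_ry_r$. Here $\sum_ry_r=O(T^{2-1/\alpha})=o(T^\alpha)$. Thus $\mathrm{MSE}_T^*\le(1+o(1))D_0/T$, which proves (c). ∎

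## C THE ORNSTEIN–UHLENBECK OPTIMUM

### C.1 A closed path for each design

Fix a design $\mu$ of mass $T$. Let $p(a)+\kappa$ and $q(a)+\kappa$ be the precisions of $f(a)$ given the data on its left and on its right. The prior precision is $2\kappa$, so the Markov property gives the posterior variance $\Sigma=1/(p+q)$.

Put $d\tilde\mu=d\mu+\kappa^2da$. The Kalman equations are

$$dp=d\tilde\mu-p^2da,\qquad dq=q^2da-d\tilde\mu.\tag{C.1}$$

We traverse each atom continuously, holding $a$ fixed while its weight accumulates.

First we make $p$ and $q$ periodic. The map from the initial to the final value of $p$ is continuous and preserves $[\kappa,\kappa+T+1]$. Indeed, the solution without measurements ends below $\kappa\coth\kappa\le\kappa+1$, and measurements add at most $T$. The map therefore has a fixed point. The same holds for $q$ in reverse.

These boundary values are realized by adding an atom of weight at most $T+1$ at each endpoint. By (A.1), the additions change $L$ by $O(\log T)$ and $D$ by $O(1)$. They can only decrease posterior variance. From now on $p,q,\Sigma$ refer to the augmented design, while integrals exclude the two added atoms.

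Periodicity of $\log(p+\kappa)$ gives $\int d\mu/(p+\kappa)=\int p\,da-\kappa$. The left side is the sum of the increments of $L$ at the original atoms. Since also $\Sigma\le1/(2\kappa)$, we obtain

$$L=\int p\,da+O(\log T),\qquad D=\int\Sigma\,d\tilde\mu+O(1).\tag{C.2}$$

Put $N=\sqrt{T+\kappa^2}$ and define

$$p=Ne^{-w-z},\qquad q=Ne^{-w+z},\qquad dt=\tfrac12(p+q)\,da+\tfrac12(p^{-1}+q^{-1})\,d\tilde\mu.$$

By (C.1), $(z,w)$ is a closed path with $|\dot z|\le1$ and $\dot w=-\tanh z$. Moreover,

$$N\,da=\frac{1+\dot z}2\,\frac{e^w}{\cosh z}\,dt,\qquad\frac{d\tilde\mu}N=\frac{1-\dot z}2\,\frac{e^{-w}}{\cosh z}\,dt,\qquad\Sigma=\frac{e^w}{2N\cosh z}.\tag{C.3}$$

Periodicity of $\log p$, $\log q$ and $\log(p+q)$ shows that $\int p\,da$, $\int q\,da$, $\int d\tilde\mu/p$ and $\int d\tilde\mu/q$ are equal. Also $\int\dot z\operatorname{sech}^2z\,dt=0$. Thus (C.2) becomes

$$L=\tfrac12\int dt+O(\log T),\qquad D=\tfrac14\int\operatorname{sech}^2z\,dt+O(1).\tag{C.4}$$

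Adding the first two identities of (C.3) gives $2N=\int(\cosh w+\dot z\sinh w)\operatorname{sech}z\,dt$. Integrating the second term by parts yields

$$2N=\int c(z)\cosh w\,dt,\qquad c(z)=\operatorname{sech}z+\arctan(\sinh z)\tanh z\in[1,\pi/2].\tag{C.5}$$

In particular, $L\le N+O(\log T)$.

### C.2 Equally spaced designs

Place equal weights at $n$ equally spaced sites, with $N/n\to2\sinh r$ for a fixed $r>0$. Take $p$ and $q$ with period $1/n$. In the limit, an atom adds $2\sinh r$ to $p/N$ and a gap adds $2\sinh r$ to $N/p$. The positive periodic solution alternates between $e^{-r}$ and $e^r$, and $q$ is its mirror image. By (C.2),

$$\frac LN\to\frac r{\sinh r},\qquad\frac\Phi N\to\frac{r-\frac12\tanh r}{\sinh r}.\tag{C.6}$$

Letting $r\to0$ shows that $L_T^*\sim N$, so $\gamma_T\sim\sqrt T/2$.

With $y=\tanh r$, the derivative of the second limit has the sign of

$$y+\tfrac12y^3-r=y^3\big(\tfrac16-\tfrac15y^2-\tfrac17y^4-\cdots\big).$$

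That limit therefore has a unique maximum $\rho$, attained at $r=u$. It increases from $1/2$ at $r=0$, so $\rho>1/2$.

### C.3 Each excursion has nonnegative deficit

By (C.4) and (C.5), every design satisfies

$$\rho N-\Phi=\int\mathcal E\,dt+O(\log T),\qquad\mathcal E=\frac\rho2c(z)\cosh w-\frac12+\frac14\operatorname{sech}^2z.\tag{C.7}$$

Since $w$ is periodic, $z$ has a zero. The closed path consists of the zero set of $z$, where $\mathcal E>0$, and excursions from zero. By the symmetry $(z,w)\mapsto(-z,-w)$, it suffices to treat a positive excursion.

Along it, $w$ decreases strictly from $\bar w+H$ to $\bar w-H$, for some $\bar w$ and $H>0$. Use $w$ as the parameter. Since $|d\log\cosh z/dw|=|\dot z|\le1$ and $z$ vanishes at both ends,

$$\log\cosh z\le H-|w-\bar w|.\tag{C.8}$$

The excursion's deficit is $\int_{\bar w-H}^{\bar w+H}(\mathcal E/\tanh z)\,dw$. Direct differentiation gives

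$$\frac\partial{\partial z}\frac{\mathcal E}{\tanh z}=\frac{1-2\rho\cosh w\cosh z}{4\sinh^2z\cosh^2z}<0.$$

For given endpoints, the deficit is therefore uniquely minimized by equality in (C.8). This path is a tent: $z$ rises at unit speed to the height $r$ with $\log\cosh r=H$, then falls at unit speed.

On the rising half, $e^w=e^{\bar w}\cosh r/\cosh z$. On the falling half, $e^{-w}=e^{-\bar w}\cosh r/\cosh z$. The integration by parts in (C.5) has no boundary term at $z=0$. By (C.3), the tent thus contributes $2\sinh r\cosh\bar w$ to (C.5). Its deficit is

$$\rho\sinh r\cosh\bar w-r+\tfrac12\tanh r\ge0.$$

Equality holds only for $r=u$ and $\bar w=0$. Call this path and its negative the **optimal tents**. Together with (C.6), the inequality proves $\Phi_T^*\sim\rho N$.

### C.4 Stability

**Claim.** For each $\epsilon>0$ there is $\delta>0$ with the following property. An excursion with $\int\mathcal E\,dt\le\delta\int\cosh w\,dt$ is within $\epsilon$ of an optimal tent, both in duration and uniformly in $(z,w)$.

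Since $\rho>1/2$, there are positive $\delta_0,z_0,w_0$ such that $\mathcal E\ge\delta_0\cosh w$ outside the region $\{|z|\ge z_0,\ |w|\le w_0\}$. An excursion spends time at most $2w_0/\tanh z_0$ in this region, because $w$ is monotone. Hence

$$\int\mathcal E\,dt\ge\delta_0\int\cosh w\,dt-C.$$

Take positive excursions for which the ratio of the two integrals tends to zero. Then $\int\cosh w\,dt$ is bounded, and eventually each excursion visits the region. Their durations are bounded above and away from zero. The paths are 1-Lipschitz in each coordinate and uniformly bounded.

By Arzelà–Ascoli, every subsequence has a further subsequence converging to a path with $z\ge0$, $z=0$ at both ends, $|\dot z|\le1$, $\dot w=-\tanh z$ and $\int\mathcal E\,dt=0$. By Appendix C.3, its zero set is null and each of its excursions is an optimal tent. Each such tent takes $w$ from $\log\cosh u$ to $-\log\cosh u$. Since $w$ is monotone, there is exactly one. This proves the claim.

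### C.5 Information, geometry and error

Take designs with $\Phi=\rho N-o(N)$. By Proposition 1 and Markov's inequality, an optimizing sequence produces such designs with probability tending to one.

Apply the claim with $\epsilon\to0$ slowly. The path then consists of near-optimal tents and a remainder on which $\int\cosh w\,dt=o(N)$. By (C.3), the remainder has length $o(1)$ and mass $o(T)$.

By (C.5), there are $(1+o(1))N/\sinh u$ tents. Each lasts $2u+o(1)$, so (C.4) gives $L/N\to u/\sinh u$. Since $L/N$ is bounded, this proves the first limit in (5).

On a rising half, $\int(1-\dot z)\,dt=o(1)$. On a falling half, $\int(1+\dot z)\,dt=o(1)$. By (C.3), a positive tent therefore describes two adjacent intervals:

- The first has length $(\sinh u+o(1))/N$ and mass $o(N)$.
- The second has length $o(1/N)$ and mass $(\sinh u+o(1))N$.

A negative tent describes the same intervals in reverse order.

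All but $o(N)$ successive pairs of tents are separated by time $o(1)$, hence by length $o(1/N)$ and mass $o(N)$. In these pairs the signs alternate, because a tent ends near the value of $w$ at which a tent of the opposite sign begins. The halves therefore join into clusters of mass $(g+o(1))N$ and gaps of length $(g+o(1))/N$. The background mass $\kappa^2$ is negligible. This proves the geometric statements.

On each rising half, $e^w=\cosh u/\cosh z+o(1)$. By (C.3), its contribution to $\int\Sigma\,da$ is

$$\frac{\cosh^2u}{2N^2}\Big(\tanh u-\tfrac13\tanh^3u+o(1)\Big).$$

Summing over the tents gives

$$\mathrm{MSE}(\pi_T)\ge\frac{(1-o(1))\cosh u\,(1-\frac13\tanh^2u)}{2N}.$$

Finally, take $T$ equally spaced single measurements, without added atoms. On the scale $Na$, (C.1) converges to $P'=1-P^2$ for $P=p/N$, starting from zero. The values of $P$ at successive sites increase toward a fixed point $1+o(1)$. The same holds for $q$ from the right. Thus $N\Sigma$ is bounded and tends to $1/2$ on $(0,1)$. Hence $\mathrm{MSE}_T^*\le(1+o(1))/(2N)$, which completes Theorem 2. ∎

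## D THE INFORMATION FLOOR

### D.1 A certificate for attainable information

Put $b=e-1$. We first check that

$$\Psi(w):=\log\frac{1+bw}{1-w}-(b-1)w-b^2w^2\ge0\qquad(0\le w<1).\tag{D.1}$$

The derivative $\Psi'$ is convex, with $\Psi'(0)=2$ and $\Psi'(0.7)<-0.7$. On $[0,0.7]$, the minimum of $\Psi$ is therefore at an endpoint, and $\Psi(0)=0$.

On $[0.7,1)$,

$$\Psi''(w)=(1-w)^{-2}-b^2(1+bw)^{-2}-2b^2>4.$$

Also $\Psi(0.78)>0.007$ and $|\Psi'(0.78)|<0.05$. Hence $\Psi>0.007-0.05^2/8>0$ on that interval, proving (D.1).

For a design of any mass, define

$$\Omega=eM^{-1}-bM^{-2},\qquad Q=\operatorname{tr}(\Lambda^2M^{-2}).$$

Let $x$ be an eigenvalue of $\Lambda$ and put $w=x/(1+x)$. The corresponding eigenvalue of $\Omega$ is $c=(1-w)(1+bw)>0$. Inequality (D.1) rearranges to

$$c-1-\log c\le2\log(1+x)-eb\,w^2.$$

For any other design $\Lambda'$, the inequality $\log\det X\le\operatorname{tr}(X-I)$ at $X=\Omega^{1/2}(I+\Lambda')\Omega^{1/2}$ gives

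$$L(\Lambda')\le\operatorname{tr}(\Omega-I-\log\Omega)+\operatorname{tr}(\Omega\Lambda').$$

Combining the last two displays,

$$L_T^*\le2L-eb\,Q+T\max_av_a^\top\Omega v_a.\tag{D.2}$$

### D.2 Improving a design below the floor

Suppose a design of mass $T$ has $2L=(1-\eta)L_T^*$ with $\eta>0$. Let $Q_0$ be its value of $Q$, and suppose $n=\lfloor\eta L_T^*/20\rfloor\ge1$.

Repeat the following step $n$ times. Choose $v$ maximizing $v^\top\Omega v$ for the current design, and add the weight $m$ for which $m\,v^\top M^{-1}v=b$. By (A.1),

$$\Delta L=1,\qquad\Delta\Phi=\frac{m\,v^\top\Omega v}{eb}\ge\frac1e.$$

Eigenvalue interlacing gives $0\le\Delta Q\le1$.

At every step, $L_T^*-2L\ge18n$. Since $eb<6$, (D.2) gives $\Delta\Phi/m\ge(Q_0+3n)/T$. Let $\Gamma\ge n/e$ be the total gain in $\Phi$. The added mass is then at most $\tau T$, where $\tau=\Gamma/(Q_0+3n)$.

Scale all weights down to restore mass $T$. We have $d\Phi(t\Lambda)/d\log t=Q(t\Lambda)$, which increases in $t$. The scaling therefore loses at most $\tau(Q_0+n)$. Since $Q_0\le L_T^*/2$, the original design satisfies

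$$\Phi_T^*-\Phi\ge\frac{2n\Gamma}{Q_0+3n}\ge\frac2{eL_T^*}\Big\lfloor\frac{\eta L_T^*}{20}\Big\rfloor^2.$$

By Proposition 1, $(1-2L(\Lambda_T)/L_T^*)_+$ tends to zero in probability along every optimizing sequence. This proves Theorem 3(a).

### D.3 Nearly linear information growth

The function $x\phi'(x)-\phi(x)$ starts at zero, has derivative $x\phi''(x)$ and tends to $-\infty$. It increases on $(0,1)$ and decreases afterward, so $x_0$ is unique. Define

$$\chi(t)=\sup_{x>0}\frac{\phi(x)+t\log(1+x)}x.$$

Both $\phi(x)/x$ and $\log(1+x)/x$ extend continuously to $[0,\infty]$. Uniqueness of $x_0$ therefore gives $\chi'(0)=\beta$.

Fix $B>1$. For any design of mass at most $T$, monotonicity and concavity of the log-determinant give

$$L_{BT}^*\le L_T^*+BT\max_av_a^\top M^{-1}v_a.$$

Starting from zero, add batches with $x=x_0$ in (A.1) at a maximizing feature while the budget permits. Each batch weighs at most $x_0BT/(L_{BT}^*-L_T^*)$ and gains at least $\phi(x_0)$. Leftover weight can be placed anywhere. Under the hypothesis of part (b),

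$$\Phi_T^*\ge\big(\chi(0)(B^{\alpha-1}-B^{-1})-o(1)\big)L_T^*.\tag{D.3}$$

For small $|t|$, define $\chi_B(t)>0$ by replacing the denominator $x$ in $\chi(t)$ with $B\log(1+x/B)$. Then $\chi_B(t)\to\chi(t)$ as $B\to\infty$. Indeed, the two denominators have ratio tending uniformly to one on $x\le\sqrt B$. On $x\ge\sqrt B$, the ratio $\log(1+x)/(B\log(1+x/B))$ tends uniformly to zero.

Summing over eigenvalues, every design of mass $T$ satisfies

$$\Phi+tL\le\chi_B(t)\,B\,L_{T/B}^*=\big(\chi_B(t)B^{1-\alpha}+o(1)\big)L_T^*.$$

By (D.3) and Proposition 1, each limit point $\vartheta$ of $U(\pi_T)/\gamma_T$ obeys

$$t\vartheta\le\chi_B(t)B^{1-\alpha}-\chi(0)(B^{\alpha-1}-B^{-1}).$$

The right side depends on the field only through $\alpha$. Letting $\alpha\to1$ and then $B\to\infty$, it tends to $\chi(t)-\chi(0)$. Dividing by $t$ and letting $t\to0$ from each side gives matching bounds $\chi'(0)=\beta$. This proves Theorem 3(b). ∎
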